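# Effect of the Positive Semidefinite Modification on Nonparametric Spatio-Temporal Covariance Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel estimate of a spatio-temporal covariance matrix can be indefinite, and the usual remedy is to replace it by the nearest positive semidefinite matrix. We determine what the modified matrix estimates, for the estimator of Yang and Qiu and a class of related estimators. The errors are locally stationary with summable cumulants of all orders. They are observed at any number of locations, which do not change over time. On average over time and space, the modification adds a nonrandom covariance at each fixed lag. It raises the average variance by a fraction of the variance of the spatially smoothed errors. This fraction lies asymptotically between two sharp constants $c_*$ and $c^*$, which depend only on the kernel and the lag weights. For the Yang–Qiu estimator, $c_*>0$ and $c^*>1/2$. The modification therefore makes consistent variance estimates inconsistent, unless the smoothed variance vanishes. For local autocovariances tapered at a lag proportional to the window length, either the modification is never needed or $c_*>0$.

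**KEYWORDS:** covariance estimation, inconsistency, local stationarity, nearest positive semidefinite matrix, spatio-temporal data

## 1 | INTRODUCTION

Prediction and inference for spatio-temporal data require an estimate of the covariance matrix of the observations [1]. Yang and Qiu [2] proposed a kernel method that needs neither stationarity nor a parametric model, and studied the convergence of its individual entries. Because the resulting matrix can be indefinite, they recommended replacing it by the nearest positive semidefinite (PSD) matrix, following Higham [3]. Their theory concerns the entries before this step. What the entries estimate after it is the subject of this paper.

Corrections of this kind have been justified for covariance functions, tapered autocovariance matrices, spectral density matrices and covariance kernels of functional data [4–7]. These results start from an estimator that is consistent as a whole, in a norm under which the correction is stable. That argument does not apply here: each entry is accurate, but a row contains many noisy entries.

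Such accumulation of noise is known for stationary series. Xiao and Wu [8] found the order of the spectral radius of the sample autocovariance matrix. Basak et al [9] found its limiting eigenvalue distribution for scalar linear processes, including banded versions, and observed negative mass in simulations of an indefinite variant. These results do not give the entries of a corrected matrix, which also depend on the eigenvectors. McMurry and Politis [10] proposed rescaling to offset the upward bias of eigenvalue corrections. Recently, Hansen [11] studied the nearest correlation matrix under entrywise noise, in a setting that excludes the dependent errors produced by a common sample. To our knowledge, the limit of the entries of a modified local covariance estimate has not been found, even for one location.

In this paper, we find that limit, in an averaged sense, for locally stationary errors at an arbitrary number of fixed locations. The errors need not be Gaussian, linear or separable. We also obtain sharp bounds on the resulting variance inflation that are free of the number of locations. Section 2 describes the estimators, and Section 3 states the theorems. Section 4 applies them to some special cases, and Section 5 gives concluding remarks. The proofs are in the Appendix.

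## 2 | SPATIO-TEMPORAL COVARIANCE ESTIMATES AND THEIR MODIFICATION

### 2.1 | The model and the Yang–Qiu estimator

Consider the model
$$y(t_i,s_j)=\lambda(t_i,s_j)+\varepsilon(t_i,s_j),\qquad t_i=i/n,\quad 1\le i\le n,\quad 1\le j\le m,$$
where the errors have mean zero and $m$ may depend on $n$ in any way. Let $\varepsilon_i\in\mathbb R^m$ be the error vector at time $t_i$, and let $\hat\varepsilon_i$ be the residual vector from a mean estimate $\hat\lambda$. Both are set to zero for $i\notin[1,n]$. For an $nm\times nm$ matrix $X$, we write $X(a,a')$ for its $m\times m$ block at times $t_a,t_{a'}$.

The temporal kernel $K$ is a symmetric Lipschitz density, positive on $(-1,1)$ and zero elsewhere. The temporal bandwidth is $h$, and $b=nh$. The normalized spatial kernel weights form an $m\times m$ matrix $S$ whose rows are probability vectors. The locations, and hence $S$, are treated as nonrandom.

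The estimator $\hat V$ in equations (5)–(6) of [2] is as follows.

- The variance at $(t_a,s_j)$ is estimated by $\hat\sigma^2_{aj}$, the average of $\hat\varepsilon_{i,j'}^2$ with weights $K\{(i-a)/b\}S_{jj'}$.
- The covariance between distinct points $(t_a,s_j)$ and $(t_{a'},s_l)$ is estimated by the average of $\hat\varepsilon_{i,j'}\hat\varepsilon_{k,l'}$ over $(i,j')\ne(k,l')$ with $|k-i|=|a'-a|$. The weights are $K\{(i-a)/b\}K\{(k-a')/b\}S_{jj'}S_{ll'}$.

### 2.2 | A class of related estimators

The condition $|k-i|=|a'-a|$ admits pairs in two time orders. Put $z_i=S\varepsilon_i$, $R(y)=\int K(x+y)K(x-y)\,dx$ and $R_0=R(0)$. The two kinds of pairs give the matrices
$$G_1(a,a')=\frac1{bR_0}\sum_uK^2\Big(\frac ub\Big)z_{a+u}z_{a'+u}^T,$$
$$G_2(a,a')=\frac1{bR_0}\sum_vK\Big(\frac{v-2a}b\Big)K\Big(\frac{v-2a'}b\Big)z_{v-a}z_{v-a'}^T .$$
Both are Gram matrices, of ranks at most $2b+1$ and $2n$ respectively. We write $\hat G_1,\hat G_2$ when residuals replace errors.

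For an $n\times n$ matrix $A$, let $A\circ X$ have blocks $A_{aa'}X(a,a')$. For a function $\alpha$, let $T_\alpha$ have entries $\alpha\{(a'-a)/b\}$. We also consider the estimators
$$\hat V=\theta\hat G_1+T_\alpha\circ\hat G_1+T_\beta\circ\hat G_2,\qquad \theta\ge0,\quad \theta+\alpha(0)+\beta(0)=1.\tag{1}$$
Here $\alpha$ is even, Lipschitz and compactly supported, and $\beta$ is even and Lipschitz on $[-1,1]$. Since $G_2(a,a')=0$ for $|a-a'|\ge b$, other values of $\beta$ are irrelevant, and we extend it with period 2.

When $\theta=0$ and $\beta=0$, (1) is the local autocovariance estimator with taper $\alpha$. Lemma 3 shows that, apart from its diagonal and a negligible remainder, the Yang–Qiu estimator has the form (1) with
$$\theta=1,\qquad \alpha=-\frac{R}{R_0+R},\qquad \beta=1+\alpha\ \text{ on }[-1,1].\tag{2}$$

### 2.3 | Modification of the estimated matrix

Let $x_-=\max(-x,0)$, and apply functions to Hermitian matrices through their eigenvalues. The nearest PSD matrix to $\hat V$ in the Frobenius norm is [3]
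$$\tilde V=\hat V+\hat V_- .$$
We will see that $\hat V_-$ is governed by the band matrix
$$P=T_\alpha\circ G_1+T_\beta\circ G_2 .$$

Its effect at one frequency is described by a white noise model. Given a Hermitian PSD matrix $F$, let $\zeta_1,\dots,\zeta_n$ be independent circular complex Gaussian vectors with covariance $F$, and let $\zeta_i=0$ otherwise. Define $P_F$ in the same way as $P$, using $\zeta_{a+u}\zeta_{a'+u}^*$ in $G_1$ and $\bar\zeta_{v-a}\zeta_{v-a'}^T$ in $G_2$. Set
$$\Psi(F)=\lim_{b\to\infty,\ b/n\to0}\ \frac1n\sum_{a=1}^nE\{(P_F)_-(a,a)\}.\tag{3}$$

Finally, let $\hat\alpha(\xi)=\int\alpha(y)e^{-\mathrm i\xi y}dy$, and let $\mathcal A$ be the operator on $L^2[-1,1]$ with kernel
$$\mathcal A(w,w')=K(w)\,\beta\{(w-w')/2\}\,K(w')/R_0 .$$
The two constants in our results are
$$c_*=\Psi(1),\qquad c^*=\frac1{2\pi}\int\hat\alpha(\xi)_-\,d\xi+\operatorname{tr}\mathcal A_- .$$

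## 3 | STATISTICAL PROPERTIES

We use the following assumptions.

**(A1)** $b\to\infty$, $h\log n\to0$, and $\max_{i,j}|\hat\lambda(t_i,s_j)-\lambda(t_i,s_j)|=o_p(1)$.

**(A2)** For every $r\ge2$ there is a summable function $\kappa_r$ on $\mathbb Z^{r-1}$, free of $n$ and of the locations, such that
$$|\operatorname{cum}(\varepsilon_{i_1,j_1},\dots,\varepsilon_{i_r,j_r})|\le\kappa_r(i_2-i_1,\dots,i_r-i_1).$$

**(A3)** For each $n$ and $t\in[0,1]$ there is an $m$-variate autocovariance sequence $\{\Sigma_\tau(t)\}$, with $\sum_\tau\sup_{n,t,j,l}|\Sigma_\tau(t)_{jl}|<\infty$. For each $\tau$, the entries of $E(\varepsilon_i\varepsilon_{i+\tau}^T)-\Sigma_\tau(t)$ are uniformly $O(|t_i-t|+1/n)$ when $1\le i,i+\tau\le n$.

**(A4)** Either $S=I$ for all $n$, or $\max_{j,l}S_{jl}\to0$.

Assumption (A2) is a uniform version of Brillinger's condition [12]. It follows from the exponential strong mixing assumed in [2] if moments of every order are uniformly bounded. Assumption (A3) is local stationarity [13]. The two cases of (A4) are no spatial smoothing and smoothing over a growing number of locations.

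The local autocovariances and spectral density of the smoothed errors are
$$\Gamma_\tau(t)=S\Sigma_\tau(t)S^T,\qquad f(t,\omega)=\sum_\tau\Gamma_\tau(t)e^{\mathrm i\tau\omega}.$$
We measure an $m\times m$ block by its root mean square entry plus its mean absolute diagonal entry:
$$|||A|||=m^{-1}\Big(\|A\|_F+\sum_j|A_{jj}|\Big).$$

**Theorem 1.** The limit (3) exists and depends only on $F,K,\alpha,\beta$. The map $\Psi$ is continuous and PSD-valued, and $\Psi(cF)=c\Psi(F)$ for $c\ge0$. Assume (A1)–(A4), and let $\hat V$ be either an estimator (1) or the Yang–Qiu estimator with the parameters (2). Then, for every fixed $\tau\ge0$,
$$\frac1n\sum_{a=1}^{n-\tau}|||\tilde V(a,a+\tau)-\hat V(a,a+\tau)-B_\tau(t_a)|||=o_p(1),$$
where
$$B_\tau(t)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mathrm i\tau\omega}\,\Psi\{f(t,\omega)\}\,d\omega .$$

**Theorem 2.** In every dimension, for every Hermitian PSD matrix $F$ and real vector $x$,
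$$x^T\Psi(F)x\ge c_*\,x^TFx,\qquad \operatorname{tr}\Psi(F)\le c^*\operatorname{tr}F .$$
Both constants are sharp. The first inequality is an equality when $m=1$, and $\operatorname{tr}\Psi(F)/\operatorname{tr}F\to c^*$ whenever $\|F\|_{op}/\operatorname{tr}F\to0$.

**Theorem 3.**

(i) For the Yang–Qiu parameters (2), $c_*>0$ and $c^*>1/2$, for every kernel $K$ as in Section 2.1.

(ii) Suppose $\beta=0$. If $\hat\alpha\ge0$, the estimator (1) is PSD for every dataset. Otherwise $c_*>0$.

(iii) For general $\beta$, either the estimator (1) is PSD for every dataset or $c^*>0$.

**Remark:** Away from the ends of the time interval, $G_1(a,a+\tau)$ and $G_2(a,a+\tau)$ have means $\Gamma_\tau(t_a)+o(1)$ and $\Gamma_\tau(t_a)^T+o(1)$, and their entries have variance $O(1/b)$. By Lemma 3, when $S=I$ the unmodified Yang–Qiu blocks therefore estimate $(\Sigma_\tau+\Sigma_\tau^T)/2$ in the sense of Theorem 1. They are consistent at lag zero, and at every fixed lag if the matrices $\Sigma_\tau$ are symmetric. The bias $B_\tau$ is created entirely by the modification.

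## 4 | APPLICATION TO SOME SPECIAL CASES

Let $\bar\gamma_n=(nm)^{-1}\sum_a\operatorname{tr}\Gamma_0(t_a)$ be the average variance of the smoothed errors.

**Corollary.** Under the conditions of Theorem 1, $B_0(t)\succeq c_*\Gamma_0(t)$ for all $t$, and
$$c_*\bar\gamma_n-o_p(1)\le\frac{\operatorname{tr}(\tilde V-\hat V)}{nm}\le c^*\bar\gamma_n+o_p(1).$$
If $\sup_{t,\omega}\|f(t,\omega)\|_{op}=o(m)$, the middle term equals $c^*\bar\gamma_n+o_p(1)$. The lower bound also holds with $\tilde V$ replaced by any PSD matrix $V'\succeq\hat V$.

The last statement covers raising the eigenvalues to a positive floor, and adding a ridge large enough to make the matrix PSD. The first three cases below concern the Yang–Qiu estimator.

**Case 1: One location.** Here $\tilde V(a,a+\tau)$ estimates $(1+c_*)\Sigma_\tau(t_a)$. The factor is the same for every lag, error process and bandwidth sequence allowed by (A1)–(A3).

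**Case 2: Dense locations with spatial smoothing.** Take the second simulation model of [2], with covariance $\phi^{|\tau|}\exp(-\|s-s'\|^2)$ on the unit square and Gaussian errors. If $\Sigma$ is the spatial correlation matrix, then $B_\tau=\phi^{|\tau|}\Psi(S\Sigma S^T)$. Every entry of $S\Sigma S^T$ is at least $e^{-2}$. Hence both the average variance and the average lag-zero covariance rise by at least $c_*e^{-2}-o_p(1)$, however fast $m$ grows.

**Case 3: Many weakly correlated locations without spatial smoothing.** Suppose $S=I$, $m\to\infty$, $\|f\|_{op}$ is bounded and $\liminf\bar\gamma_n>0$. Then the average variance is multiplied asymptotically by $1+c^*>3/2$.

**Case 4: Flat-top tapers.** Let $\theta=0$ and $\beta=0$, and let $\alpha=1$ near zero. A positive definite function that is constant near zero is constant everywhere, so $\hat\alpha$ takes negative values. Thus $c_*>0$ for every such taper whose width is a fixed multiple of $b$, however small the multiple.

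## 5 | CONCLUDING REMARKS

Projection onto the PSD cone cannot increase the total Frobenius error. We have shown that it can nevertheless leave a permanent bias in the variances and short-lag covariances.

For the Yang–Qiu estimator, the cause is a divisor that changes with the lag, and this suggests a remedy. The matrix
$$\hat G_1+\operatorname{diag}\big[\max\{\hat\sigma^2_{aj}-\hat G_1(a,a)_{jj},\,0\}\big]$$
is PSD by construction. In the sense of Theorem 1, its off-diagonal entries estimate those of $\Gamma_\tau$, and its diagonal has the same limit as $\hat\sigma^2_{aj}$. This is the local form of the classical practice of dividing all sample autocovariances by the same number [14].

Our results are averages over time and space, and they come without rates. They do not cover locations that change over time or errors with only finitely many moments. We have also not found a closed form for $c_*$.

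## APPENDIX: PROOFS

Throughout, $\|\cdot\|_1$ is the trace norm, and $c,C$ are positive constants free of $n$ and $m$. We use the following standard facts about Hermitian matrices [15].

- **(F1)** If $X=A-B$ with $A,B\succeq0$, then $\operatorname{tr}X_-\le\operatorname{tr}B$.
- **(F2)** $\|g(X)-g(Y)\|_F\le\operatorname{Lip}(g)\|X-Y\|_F$.
- **(F3)** $\big\||X|-|Y|\big\|_1^2\le2\|X+Y\|_1\|X-Y\|_1$. This is Kosaki's inequality; see [15, Section X.2].
- **(F4)** $\sum_a|||X(a,a+\tau)|||\le2\|X\|_1/m$. This follows from $|||A|||\le2\|A\|_1/m$ and the pinching inequality, after a cyclic shift of the block columns.

### A.1 | Small eigenvalues

The matrix $P/m$ has $nm$ eigenvalues. The first lemma shows that the small ones contribute little, uniformly in $m$.

**Lemma 1.** We have $\|T_\alpha\|_1+\|T_\beta\|_1=O(n)$ and $E\|P\|_1=O(nm)$. For $0<\delta<1$,
$$E\operatorname{tr}\min(|P|/m,\delta)\le Cn\delta^{1/3}.$$
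The last bound also holds for $P_F$ in place of $P/m$, with $C$ depending on $F$ only through an upper bound for $\operatorname{tr}F$.

*Proof.* Let $X,Y$ be random matrices with block rows $X_a,Y_a$, and let $A$ be a nonrandom $n\times n$ matrix. Then
$$E\|A\circ XY^*\|_1\le\|A\|_1\max_a(E\|X_a\|_F^2)^{1/2}\max_a(E\|Y_a\|_F^2)^{1/2}.\tag{4}$$
For $A$ of rank one, this follows from $\|UW^*\|_1\le\|U\|_F\|W\|_F$. The singular value decomposition gives the general case. In particular, $E\|A\circ G_\rho\|_1\le Cm\|A\|_1$ for $\rho=1,2$.

Expand $\alpha(x/b)=\sum_kc_ke^{\mathrm i\pi kx/n}$ on $[-n,n]$. Then $|c_k|\le Cb/n$, and Parseval's identity for the derivative gives $\sum k^2|c_k|^2\le Cn/b$. By the Cauchy–Schwarz inequality, for $\Lambda\ge1$,
$$\sum_{|k|>\Lambda n/b}|c_k|\le C\Lambda^{-1/2}.$$
Each exponential gives a rank-one matrix of trace norm $n$. So $\|T_\alpha\|_1=O(n)$, and $T_\alpha$ is within trace norm $Cn\Lambda^{-1/2}$ of a matrix of rank $O(\Lambda n/b)$. The Fourier series of the 2-periodic function $\beta$ gives the same statements for $T_\beta$, with rank $O(\Lambda)$.

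Now $\operatorname{rank}(A\circ G)\le\operatorname{rank}A\cdot\operatorname{rank}G$. Hence $P/m$ is a matrix of rank $O(\Lambda n)$ plus a remainder of expected trace norm $O(n\Lambda^{-1/2})$. Weyl's inequality for singular values gives
$$E\operatorname{tr}\min(|P|/m,\delta)\le Cn(\delta\Lambda+\Lambda^{-1/2}).$$
Take $\Lambda=\delta^{-2/3}$. The proof for $P_F$ is the same. ∎

The same Fourier estimates show that $\hat\alpha$ is integrable and $\mathcal A$ is of trace class, so $c^*$ is finite.

### A.2 | Entries of matrix powers

We use the moment method, as in [9], organized by the cumulant expansion of [12]. The use of such diagram formulas is suggested in [9, Remark 2.1]. Put
$$\phi_1(x,y)=\alpha(y)K^2(x)/R_0,\qquad\phi_2(x,y)=\beta(y)K(x+y)K(x-y)/R_0 .$$
These functions are continuous and supported in some square $[-L,L]^2$. Substituting $v=u+a+a'$ in $G_2$ gives
$$P(a,a')=\frac1b\sum_u\Big\{\phi_1\Big(\frac ub,\frac{a'-a}b\Big)z_{a+u}z_{a'+u}^T+\phi_2\Big(\frac ub,\frac{a'-a}b\Big)z_{a'+u}z_{a+u}^T\Big\}.\tag{5}$$

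For $\rho\in\{1,2\}^k$ and a permutation $\pi$ of $\{1,\dots,k\}$, let
$$J(\rho,\pi)=\int_{\mathbb R^k}\prod_{r=1}^k\phi_{\rho_r}(u_r,y_r)\,dx,\qquad y_r=x_{\pi(r)}-x_r,\quad u_r=x_r-\sum_{s<r}y_s .$$
Given location indices $j_0,\dots,j_k$, set $(j_r',j_r'')=(j_{r-1},j_r)$ if $\rho_r=1$, and $(j_r',j_r'')=(j_r,j_{r-1})$ if $\rho_r=2$. Define
$$M_k(F)_{j_0j_k}=\sum_{\rho,\pi}J(\rho,\pi)\sum_{j_1,\dots,j_{k-1}}\prod_{r=1}^kF_{j'_{\pi(r)}j''_r}.\tag{6}$$

**Lemma 2.** Fix $k\ge1$ and $\tau\ge0$.

(i) The entries of $m^{1-k}P^k(a,a+\tau)$ are uniformly bounded in $L^2$. Except for $O(b)$ values of $a$, they differ by $o(1)$ in $L^2$, uniformly, from the entries of
$$\frac{m^{1-k}}{2\pi}\int_{-\pi}^\pi e^{-\mathrm i\tau\omega}M_k\{f(t_a,\omega)\}\,d\omega .$$

(ii) $n^{-1}\sum_aEP_F^k(a,a)\to M_k(F)$, and $\|M_k(F)\|_1\le k!\,(C\operatorname{tr}F)^k$ with $C$ free of $k$ and $F$.

*Proof.* Since the rows of $S$ are probability vectors, $z$ satisfies (A2) and (A3), with $\Gamma_\tau$ in place of $\Sigma_\tau$.

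Expand $P^k$ by (5) along times $a=a_0,a_1,\dots,a_k=a+\tau$. At step $r$, write $p_r=a_{r-1}+u$ and $q_r=a_r+u$ for the two data indices. These indices determine all the $a_r$ and all the shifts. They lie within $O(b)$ of $a$ and satisfy
$$\sum_r(q_r-p_r)=\tau.\tag{7}$$
An entry of $m^{1-k}P^k(a,a+\tau)$ is the sum over $\rho$ of the *average* over $j_1,\dots,j_{k-1}$ of
$$Y=b^{-k}\sum_{p,q}\prod_r\phi_{\rho_r}\Big(\frac{p_r-a_{r-1}}b,\frac{q_r-p_r}b\Big)z_{p_r,j_r'}\,z_{q_r,j_r''}.$$
It therefore suffices to treat $Y$ uniformly in the location indices.

Write the expectation of the product as a sum over partitions of products of cumulants. Singletons contribute zero. By (A2), a partition with $\ell$ blocks contributes $O(b^{\ell-k})$, because each block has one free position and summable offsets. Thus $EY=O(1)$, and only pairings can contribute to the limit.

Suppose a pair joins two $p$'s or two $q$'s. Given all offsets and the positions of the other pairs, (7) determines its position. Such pairings contribute $O(1/b)$.

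The remaining pairings have $q_r=p_{\pi(r)}+d_r$ for a permutation $\pi$, and (7) becomes $\sum d_r=\tau$. Exclude the $O(b)$ values of $a$ for which some index can leave $[1,n]$. For fixed $d$, the sum over $p_r=a+bx_r$ is a Riemann sum for $J(\rho,\pi)$. By (A3), and domination by $\prod_r\kappa_2(d_r)$,
$$EY=\sum_\pi J(\rho,\pi)\sum_{d_1+\dots+d_k=\tau}\ \prod_r\Gamma_{d_r}(t_a)_{j'_{\pi(r)}j''_r}+o(1)$$
uniformly. The inner sum is the $\tau$th Fourier coefficient of $\prod_rf(t_a,\omega)_{j'_{\pi(r)}j''_r}$, as required.

The variance of $Y$ is a sum over partitions of $4k$ variables in which some block meets both copies of $Y$. Partitions with fewer than $2k$ blocks contribute $O(1/b)$. In a pairing, the constraint (7) for the first copy determines the position of one pair joining the copies, so the contribution is again $O(1/b)$. This proves (i).

The same calculation gives the limit in (ii). There the $q$-variables are conjugated and the $p$-variables are not, and all $d_r$ are zero.

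For the bound, the linear map $x\mapsto(u,y)$ is injective and has integer coefficients. So some $k$ of its $2k$ coordinates have a Jacobian of absolute value at least one. The integrand of $J$ is thus supported on a set of volume at most $(2L)^k$, and $|J|\le C^k$. In (6), each summed index occurs twice. The inner sum is therefore an entry of a nonempty word in $F$ and $F^T$, multiplied by traces of other such words, with $k$ letters in total. This matrix has trace norm at most $(\operatorname{tr}F)^k$. There are $2^kk!$ terms. ∎

### A.3 | Reduction to the band matrix

**Lemma 3.** Under the conditions of Theorem 1,
$$\hat V=P+\theta G_1+D+\Delta,$$
where $\|\Delta\|_1=o_p(nm)$, and $D$ is diagonal and PSD with $\operatorname{tr}D=O_p(nm)$ and $\|D/m\|_F^2=o_p(n)$. If $S=I$, then $D=0$.

*Proof.* By changing $\hat\lambda$ on an event of vanishing probability, we may assume $|\hat\lambda-\lambda|\le\eta_n$ for constants $\eta_n\to0$. Then (4) gives
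$$E\|A\circ(\hat G_\rho-G_\rho)\|_1\le C\eta_nm\|A\|_1.\tag{8}$$
With Lemma 1, this settles the estimators (1). It remains to treat the Yang–Qiu estimator.

*Step 1: the divisors.* Let $N_\rho$ be $bR_0G_\rho$ computed from the scalar data $z_i=1$, $1\le i\le n$. Define $\Omega$ entrywise by $\Omega=bR_0/(N_1+N_2)$. By the definition of the estimator, $\hat V$ agrees with $\Omega\circ(\hat G_1+\hat G_2)$ outside the diagonal blocks. We claim that
$$\|\Omega-\mathbf 1\mathbf 1^T-T_\alpha\|_1=o(n).\tag{9}$$

Let $\Omega^\infty$ be defined in the same way with $z_i=1$ for all integers $i$. By Riemann approximation, $\Omega^\infty-\mathbf 1\mathbf 1^T-T_\alpha$ is an $O(1/b)$ multiple of $\mathbf 1\mathbf 1^T$ plus a matrix with $O(nb)$ nonzero entries of size $O(1/b)$. Its trace norm is $O(n/\sqrt b)$.

Next, for $a\le a'$,
$$N_1(a,a')=W_a+W_{n+1-a'},\qquad W_p=\tfrac12K^2(0)+\sum_{u=1}^{p-1}K^2(u/b).$$
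Here $W_p\ge c\min(p,b)$, and $W_p=W_\infty$ for $p\ge b$. Split the times into the first $\lfloor2b\rfloor$, the last $\lfloor2b\rfloor$ and the middle. Up to symmetry, $\Omega-\Omega^\infty$ has four kinds of blocks.

- The middle–middle block is zero.
- The first–middle block has the bounded entries $bR_0\{(W_a+W_\infty)^{-1}-(2W_\infty)^{-1}\}$. It has rank one and trace norm $O(\sqrt{nb})$.
- The first–first block has bounded entries with increments $O(1/b)$ along each row. It is its first column times $\mathbf 1^T$, plus the matrix of increments times a triangular matrix of ones. The last two factors have Frobenius norms $O(1)$ and $O(b)$, so the block has trace norm $O(b)$.
- After its columns are reversed, the first–last block is a bounded constant matrix plus the Cauchy matrix $bR_0/(W_p+W_q)$. The latter is PSD with trace $O(b\log b)$.

By (A1), these bounds prove (9). It follows from (4), (8) and (9) that $\Omega\circ(\hat G_1+\hat G_2)$ is within trace norm $o_p(nm)$ of $P+G_1$.

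*Step 2: the diagonal blocks.* Let $H_a$ be the average of $\hat\varepsilon_i\hat\varepsilon_i^T$ with weights $K^2\{(i-a)/b\}$, and let $H_a^d$ be its diagonal part. The $a$th diagonal block of $\Omega\circ(\hat G_1+\hat G_2)$ is $SH_aS^T$.

By (A2) and (A3), both $\hat\sigma^2_{aj}$ and $\sum_lS_{jl}(H_a)_{ll}$ are uniformly within $o(1)$ in $L^1$ of $\sum_lS_{jl}\Sigma_0(t_a)_{ll}$. Up to such errors, the diagonal of $\hat V(a,a)-SH_aS^T$ therefore has entries
$$D_{aj}=\sum_lS_{jl}(H_a)_{ll}-(SH_aS^T)_{jj}.$$
These are nonnegative by Jensen's inequality, and bounded in $L^2$. If $S=I$, then $D=0$ and the off-diagonal entries agree, so we are done.

Otherwise $\bar s=\max S_{jl}\to0$. Then $m\to\infty$ and $\|D/m\|_F^2=O_p(n/m)$. For $j\ne l$,
$$\hat V(a,a)_{jl}=\frac{\{S(H_a-H_a^d)S^T\}_{jl}}{1-(SS^T)_{jl}}.$$
Let $U$ be the sum of the entrywise powers of $SS^T$ of orders $1,2,\dots$. It is PSD with entries $O(\bar s)$. With entrywise products, the off-diagonal part of $\hat V(a,a)-SH_aS^T$ is that of
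$$U\circ(SH_aS^T)-(\mathbf 1\mathbf 1^T+U)\circ(SH_a^dS^T).$$
Both terms are PSD with expected trace $O(m\bar s)$. Deleting a diagonal at most doubles the trace norm, so these parts can be absorbed in $\Delta$. ∎

For $0<\delta<1$, put $r_\delta(x)=\min(|x|,\delta)+\delta x^2$. Lemmas 1 and 2 give
$$E\operatorname{tr}(P/m)^2\le Cn,\qquad E\operatorname{tr}r_\delta(P/m)\le Cn\delta^{1/3}.\tag{10}$$
Let $g_\delta$ be the continuous function that vanishes outside $[-2/\delta,-\delta]$, equals $-x-\delta$ on $[-1/\delta,-\delta]$, and is linear on $[-2/\delta,-1/\delta]$. Then
$$0\le x_--g_\delta(x)\le r_\delta(x_-).\tag{11}$$

**Lemma 4.** $\|\hat V_--P_-\|_1=o_p(nm)$.

*Proof.* Set $X_0=P/m$, $X_1=X_0+\theta G_1/m$ and $X_2=X_1+D/m$. All three have trace norm $O_p(n)$. By (F3) and Lemma 3, $\|\hat V_-/m-(X_2)_-\|_1=o_p(n)$.

Write $g=g_\delta$. Since $X_i\succeq X_0$, monotonicity of eigenvalues and (11) give
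$$\|(X_i)_--g(X_i)\|_1\le\operatorname{tr}r_\delta(X_0),\qquad\operatorname{rank}g(X_i)\le\delta^{-2}\operatorname{tr}X_0^2=O_p(n).$$
By (10), it suffices to show that $\|g(X_2)-g(X_0)\|_1=o_p(n)$ for fixed $\delta$.

The rank bound and (F2) give
$$\|g(X_2)-g(X_1)\|_1\le O_p(\sqrt n)\,\|D/m\|_F=o_p(n).$$
Given $\eta>0$, the Stone–Weierstrass theorem approximates $g$ uniformly within $\eta$ by a polynomial in $(x\pm\mathrm i)^{-1}$. Since $\operatorname{rank}G_1=O(b)$, the resolvent identity shows that the values of this approximant at $X_1$ and $X_0$ differ by a matrix of rank $O(b)$. Hence all but $O(b)$ singular values of $g(X_1)-g(X_0)$ are at most $2\eta$. All of them are at most $2\|g\|_\infty$, and only $O_p(n)$ are nonzero. Their sum is $O(b)+\eta\,O_p(n)$, and $\eta$ is arbitrary. ∎

### A.4 | Proof of Theorem 1

Consider the PSD matrix-valued measure that assigns $n^{-1}\sum_aE\{1_{\mathcal S}(P_F)(a,a)\}$ to a Borel set $\mathcal S$. It has total mass $I$. By Lemma 2(ii), its moments converge to $M_k(F)$, and each quadratic form in these limits satisfies Carleman's condition. So it converges weakly, together with the integrals of continuous functions of polynomial growth, to the unique measure $\mu_F$ with moments $M_k(F)$. Thus (3) exists, and
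$$\Psi(F)=\int x_-\,d\mu_F(x).$$
Continuity and homogeneity follow from the corresponding properties of the moments. Lemmas 1 and 2 also give
$$\int r_\delta\,d\operatorname{tr}\mu_F\le C\delta^{1/3}\tag{12}$$
uniformly over matrices $F$ of any dimension with bounded trace. The entries of $f$ are bounded, so (12) applies to $F=f(t,\omega)/m$.

For a continuous function $\psi$ of polynomial growth, define
$$\mathcal E_n(\psi)=\frac mn\sum_aE\Big|\Big|\Big|\psi(P/m)(a,a+\tau)-\frac1{2\pi}\int_{-\pi}^\pi e^{-\mathrm i\tau\omega}\int\psi\,d\mu_{f(t_a,\omega)/m}\,d\omega\Big|\Big|\Big| .$$
This is a seminorm in $\psi$. By Lemma 4 and (F4), it suffices to prove $\mathcal E_n(x_-)\to0$. Lemma 2(i) gives $\mathcal E_n(x^k)\to0$ for each $k\ge1$.

Let $\nu_n$ be $n^{-1}$ times the expected eigenvalue counting measure of $P/m$, plus $(2\pi n)^{-1}\sum_a\int\operatorname{tr}\mu_{f(t_a,\omega)/m}\,d\omega$. By (F4), (10) and (12),
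$$\mathcal E_n(\psi)\le2\int|\psi|\,d\nu_n,\qquad\int r_\delta\,d\nu_n\le C\delta^{1/3}.$$
By Lemma 2, $\limsup_n\int x^kd\nu_n\le C^kk!$ for even $k\ge2$. Every subsequence therefore has a further subsequence along which $x^2\nu_n(dx)$ converges weakly, with all moments, to a finite measure $\nu$ having an exponential moment.

Polynomials are dense in $L^1(\nu)$. Choose a polynomial $\chi$ with $\int|g_\delta(x)/x^2-\chi(x)|\,d\nu<\delta$. Along this subsequence, (11) gives
$$\limsup\mathcal E_n(x_-)\le2\limsup\int|x_--x^2\chi(x)|\,d\nu_n\le C\delta^{1/3}+2\delta .$$
Let $\delta\to0$. ∎

### A.5 | Proof of Theorem 2

*Lower bound.* Let $\Pi(X)$ be the $n\times n$ matrix with entries $x^TX(a,a')x$. The map $\Pi$ preserves positive semidefiniteness, so (F1) gives
$$\operatorname{tr}\{\Pi(P_F)\}_-\le\operatorname{tr}\Pi\{(P_F)_-\}.$$
Since $x$ is real, $\Pi(P_F)$ is the scalar white noise matrix built from $x^T\zeta_i$, whose variance is $x^TFx$. Take expectations, divide by $n$ and use (3). Equality for $m=1$ follows from homogeneity.

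*Upper bound.* Write $\alpha=\alpha^+-\alpha^-$, where $\alpha^\pm$ are the inverse Fourier transforms of the positive and negative parts of $\hat\alpha$. In the white noise model, both $T_{\alpha^\pm}\circ G_1$ are PSD, and
$$E\operatorname{tr}(T_{\alpha^-}\circ G_1)\le\{1+o(1)\}\,n\operatorname{tr}F\cdot\frac1{2\pi}\int\hat\alpha_- .$$
Also,
$$T_\beta\circ G_2=\sum_{v=2}^{2n}Z_vA_vZ_v^*,\qquad (A_v)_{aa'}=\frac1b\,\mathcal A\Big(\frac{v-2a}b,\frac{v-2a'}b\Big),\tag{13}$$
where $Z_v$ is the $nm\times n$ block diagonal matrix with blocks $\bar\zeta_{v-a}$. We have $E\operatorname{tr}\{Z_v(A_v)_-Z_v^*\}\le\operatorname{tr}F\operatorname{tr}(A_v)_-$.

Letting $a,a'$ range over all integers can only increase $\operatorname{tr}(A_v)_-$. Up to a shift, the enlarged matrix depends only on the parity of $v$. Its grid has spacing $2/b$, and the trace of its negative part tends to $\frac12\operatorname{tr}\mathcal A_-$. Indeed, if $\beta$ is a trigonometric polynomial, the nonzero eigenvalues are determined by a fixed-size Gram matrix of Riemann sums, and they converge to half those of $\mathcal A$. The general case follows by truncating the absolutely convergent Fourier series of $\beta$, since each exponential contributes a rank-one term of bounded trace norm.

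Summing over $v$ and applying (F1) gives $\operatorname{tr}\Psi(F)\le c^*\operatorname{tr}F$.

*Sharpness of $c^*$.* Let $\operatorname{tr}F=1$ and $\|F\|_{op}\to0$. Each term of $\operatorname{tr}M_k(F)$ is $J(\rho,\pi)$ times a product of traces of words in $F$ and $F^T$. A word of length at least two has trace at most $\|F\|_{op}$ in modulus. So a term survives only if the two occurrences of each $j_r$ lie in the same factor of (6). Reading indices cyclically, there are exactly two such terms.

The first has $\rho\equiv1$ and $\pi(r)=r+1$. Then every $u_r$ equals $x_1$, and
$$J=\frac1{2\pi}\iint\{K^2(u)\hat\alpha(\xi)/R_0\}^k\,du\,d\xi .$$
The second has $\rho\equiv2$ and $\pi(r)=r-1$. The substitution $w_r=2x_r-x_k$ has Jacobian $2^{k-1}$ and gives $u_r+y_r=w_{r-1}$ and $u_r-y_r=w_r$. Hence $J=2\operatorname{tr}(\mathcal A/2)^k$.

Let $\nu^*$ be the image of $du\,d\xi/(2\pi)$ under $K^2(u)\hat\alpha(\xi)/R_0$, plus twice the eigenvalue counting measure of $\mathcal A/2$, with any mass at zero removed. It has bounded support, and $\int x_-\,d\nu^*=c^*$. We have shown that $x^2\operatorname{tr}\mu_F(dx)$ converges to $x^2\nu^*(dx)$ in moments, and hence weakly. Therefore $\int g_\delta\,d\operatorname{tr}\mu_F\to\int g_\delta\,d\nu^*$. Letting $\delta\to0$ and using (11) and (12) gives $\operatorname{tr}\Psi(F)\to c^*$. ∎

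### A.6 | Proof of Theorem 3

(i) By (2) and (6), the probability measure $\mu_1$ has mean $\alpha(0)+\beta(0)=0$ and second moment $\iint(\phi_1+\phi_2)^2$. On the open set where $|x|<1$, $|y|<1$ and $|x|+|y|>1$, we have $\phi_2=0$ and $\phi_1<0$. So the second moment is positive, and
$$c_*=\tfrac12\int|x|\,d\mu_1>0.$$

Next, $(2\pi)^{-1}\int\hat\alpha_-\ge-\alpha(0)=1/2$. For $y<1$ close to 1, we have $\beta(y)>\beta(0)=1/2$. The continuous kernel $\mathcal A$ then has a negative $2\times2$ principal minor at the points $\pm y$. Hence $\operatorname{tr}\mathcal A_->0$ and $c^*>1/2$.

(ii) If $\hat\alpha\ge0$, then $T_\alpha$ is PSD, and so is (1) by the Schur product theorem. Otherwise there are $\xi_0$ and a large $\ell$ such that
$$\int_{-\ell}^{\ell}(1-|y|/\ell)\,\alpha(y)e^{-\mathrm i\xi_0y}\,dy<0.\tag{14}$$
Work in the scalar model $F=1$. Take disjoint intervals of $n_0=\lfloor\ell b\rfloor$ times, at distance more than $b$ from both ends, and the discrete Fourier basis on each. This gives $n-O(b)$ orthonormal vectors $\psi$. White noise is invariant under shifts and modulations, so every $\psi^*P_1\psi$ has the law of
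$$Q=n_0^{-1}\sum_{a,a'}P_1(a,a'),$$
where the sum is over one interval.

The variable $Q$ is a Hermitian form in $O(b)$ standard complex Gaussian variables, and $EQ\to\alpha(0)$. At $\zeta_p=e^{\mathrm i\xi_0p/b}$, the value of this form divided by $b$ tends to the integral in (14). Its smallest eigenvalue is therefore at most $-c$.

Diagonalize $Q=\sum_i\gamma_i\mathcal X_i$, where the $\mathcal X_i$ are independent standard exponential variables and $\gamma_1\le-c$. Jensen's inequality, conditional on $\mathcal X_1$, gives
$$EQ_-\ge E\max\{c(\mathcal X_1-1)-|EQ|,\,0\},$$
which is bounded away from zero. Since $\operatorname{tr}(P_1)_-\ge\sum_\psi(\psi^*P_1\psi)_-$, we obtain $c_*>0$.

(iii) If $c^*=0$, then $\hat\alpha\ge0$ and the continuous kernel $\mathcal A$ is PSD. So $T_\alpha$ and all the $A_v$ are PSD. The identity (13), applied to the smoothed residuals, shows that (1) is PSD for every dataset. ∎

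### A.7 | Proof of the Corollary

By (6), $\Psi(\bar F)=\overline{\Psi(F)}$, so $B_0(t)$ is real and symmetric. Integrating Theorem 2 over $\omega$ gives $B_0(t)\succeq c_*\Gamma_0(t)$ and $\operatorname{tr}B_0(t)\le c^*\operatorname{tr}\Gamma_0(t)$. Theorem 1 with $\tau=0$ then gives the two bounds.

Theorem 2 also shows that for every $\eta>0$ there is a constant $C_\eta$ with
$$|\operatorname{tr}\Psi(F)-c^*\operatorname{tr}F|\le\eta\operatorname{tr}F+C_\eta\|F\|_{op}$$
in all dimensions. This gives the equality when $\sup\|f\|_{op}=o(m)$.

Finally, (F1) applied to $\hat V=V'-(V'-\hat V)$ gives $\operatorname{tr}(V'-\hat V)\ge\operatorname{tr}\hat V_-$. ∎
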